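# Policy Gradient Methods for the Finite-Horizon Linear Quadratic Regulator with Degenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hambly, Xu and Yang proved that the policy gradient method converges linearly for the finite-horizon linear quadratic regulator (LQR) when the state covariances are uniformly positive definite. We remove this hypothesis. For any square-integrable initial state and noise, and from any initial policy, $n$ steps of small constant size leave a cost gap of at most $(c/n)e^{-\sigma_*n/c}$. Here $\sigma_*$ is the least *nonzero* eigenvalue of the optimal state covariances, capped at one. Neither $c$ nor the step size depends on a lower bound for any covariance. When only the total cost of each trajectory is observed, we show that $O\big(\log(1/\delta)/(\epsilon(\epsilon+\sigma_*))\big)$ independent trajectories give an $\epsilon$-optimal policy with probability $1-\delta$. This is optimal in $\epsilon$, $\sigma_*$ and $\delta$ among methods that use bounded gains. The results extend to stagewise convex constraints and cover the unregularized Almgren–Chriss liquidation problem.

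## 1 Introduction

The LQR problem asks for a control of a linear system that minimizes a quadratic cost. Because its solution is a known linear feedback, it is a standard test of what reinforcement learning can provably achieve. The policy gradient method runs gradient descent directly on the feedback gains. If the model is unknown, it estimates the gradient from the costs of perturbed policies.

For a finite horizon, Hambly, Xu and Yang [6, Theorems 3.3 and 4.4] proved global linear convergence and a sample complexity bound. They assume positive definite cost matrices and
$$\underline\sigma_X:=\min_t\sigma_{\min}\big(\mathbb E[x_tx_t^\top]\big)>0 .$$
This condition bounds the iterates, yields gradient dominance and determines the step size. It fails whenever the initial state is deterministic and the dimension is at least two. In that case the optimal policies form an unbounded affine space, so decreasing the cost does not by itself keep the gains bounded. Convergence in such cases was observed numerically in [6, Section 5.1], but was not proved.

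**Our Contributions.** We show that no non-degeneracy is needed, and determine how weak excitation affects the rate.

1. With known parameters, policy gradient converges linearly for every initial distribution and noise with finite second moments (Theorem 3.2). The cost matrices may be singular. The exponent is linear in $\sigma_*$ and the step size is independent of it. In [6] the exponent is proportional to $\eta\underline\sigma_X^2$, and the step size $\eta$ itself vanishes with $\underline\sigma_X$.
2. The same theorem covers projection onto stagewise convex constraints. It gives an $O(1/n)$ cost gap for all such constraints and a linear rate for polyhedral ones. The projected result in [6, Theorem 4.5] bounds only an averaged stationarity measure.
3. With unknown parameters, the one-point estimator of [6] needs $O\big(\log(1/\delta)/(\epsilon(\epsilon+\sigma_*))\big)$ trajectories (Theorem 4.2). We prove a matching lower bound (Theorem 4.3).
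4. Under the hypotheses of [6], $O(\epsilon^{-1}\log(1/\delta))$ trajectories suffice, with a constant polynomial in all parameters including the horizon $T$ (Theorem 4.4). The proof in [6] uses a smoothing radius $r$ of order $\epsilon$ and batches of order $(r\epsilon)^{-2}$, hence $\widetilde O(\epsilon^{-4})$ trajectories, with constants exponential in $T$.

The main step is the construction of a weighted distance to the Riccati policy that ordinary gradient descent never increases. We do not determine the sharp dependence on $T$ in the degenerate case. Our constants there can be doubly exponential in $T$, and Remark 4.8 shows that exponential growth is unavoidable.

### 1.1 Related Work

**Policy Gradient Methods and Degeneracy.** Global convergence for the infinite-horizon LQR is due to Fazel et al. [3]. For finite horizons, Chen, Hu and Zhao [2] obtain gradient dominance and an $\widetilde O(1/\epsilon)$ stochastic gradient complexity, polynomial in $T$, for a class that includes non-degenerate LQR problems. Giegrich, Reisinger and Zhang [5] treat a non-coercive continuous-time problem by changing the geometry of the gradient.

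For infinite horizons, Watanabe and Zheng [20] allow a singular initial covariance under an additional condition on the associated Lyapunov solution. They prove gradient dominance on compact sets of stabilizing gains. Such an inequality does not confine the iterates. Indeed, Liu [12] shows in continuous time that a singular covariance can drive the gradient flow to the stability boundary. To our knowledge, global convergence for arbitrary covariances was not known in the finite-horizon problem.

Our Lemma 3.5 is a weighted form of the weak quasi-convexity of Hardt, Ma and Recht [7]. Bhandari and Russo [1] use backward induction over stages to rule out suboptimal stationary points, under a coverage condition. Shakeri, Baranyi and Mesbahi [17] prove a star-convexity inequality for gain-scheduled LQR in which the gradient is evaluated with the covariances of the minimizer. Our inequalities concern the true gradient and need no bound on covariance mismatch.

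**Sample Complexity.** When one total cost is observed per independent trajectory, the best policy gradient bounds we know are $\widetilde O(\epsilon^{-2})$. See [13] for infinite horizons and [4] for finite horizons. Rates of $\widetilde O(1/\epsilon)$ or better are known for non-degenerate problems with richer feedback. These either evaluate two policies on the same randomness [11, 13, 16] or use observed states and actions [10, 14, 15].

We use the fact that smoothing a quadratic function does not bias its gradient. This was exploited by Shamir [18], and a related unbiased estimator appears in the receding-horizon method of [15]. Our geometric batch schedule is a variant of the epoch schemes of stochastic convex optimization [8].

**Organization and Notation.** Section 2 states the problem. Sections 3 and 4 treat known and unknown parameters, and Appendix A contains the deferred proofs. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. For sequences of matrices, $\langle\mathbf U,\mathbf V\rangle=\sum_t\langle U_t,V_t\rangle$ and $\|\mathbf U\|_F^2=\langle\mathbf U,\mathbf U\rangle$. Unspecified sums over $t$ run from $0$ to $T-1$. As in [6], "covariance" means the second moment matrix.

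## 2 Problem Set-up

The state $x_t\in\mathbb R^d$ and control $u_t\in\mathbb R^k$ satisfy
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t=0,\dots,T-1 .$$
The vectors $x_0,w_0,\dots,w_{T-1}$ are independent and square integrable, with $\mathbb E w_t=0$ and $W_t=\mathbb E[w_tw_t^\top]$. A policy $\mathbf K=(K_0,\dots,K_{T-1})$ applies $u_t=-K_tx_t$ and has cost
$$C(\mathbf K)=\mathbb E\Big[\sum_t\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big)+x_T^\top Q_Tx_T\Big],$$
where $Q_t$ and $R_t$ are symmetric. The Riccati recursion starts from $P_T^*=Q_T$ and reads
$$H_t=R_t+B_t^\top P^*_{t+1}B_t,\qquad K_t^*=H_t^{-1}B_t^\top P^*_{t+1}A_t,\qquad P_t^*=Q_t+A_t^\top P_{t+1}^*A_t-K_t^{*\top}H_tK_t^* .$$

**Assumption 2.1 (Well-posedness).** Each $H_t$ is positive definite.

This holds if $Q_t\succeq0$ and $R_t\succ0$. It implies that $\mathbf K^*$ is optimal (Lemma 3.3).

**Assumption 2.2 (Constraints).** The feasible set is a product $\mathcal S=\mathcal S_0\times\dots\times\mathcal S_{T-1}$ of closed convex sets. It contains $\mathbf K^*$ and the initial policy $\mathbf K^0$.

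The unconstrained problem is the case $\mathcal S_t=\mathbb R^{k\times d}$. Both assumptions are in force throughout.

Let $M\ge2$ be an upper bound for
$$T,\ d,\ k,\ \|A_t\|,\ \|B_t\|,\ \|Q_t\|,\ \|R_t\|,\ \|H_t^{-1}\|,\ \|K_t^0\|,\ \mathbb E|x_0|^2,\ \mathbb E|w_t|^2 .$$
A *constant* is a positive number depending only on $M$. In particular, constants are uniform as the covariances degenerate.

### 2.1 Application: Liquidation without Regularization

In the Almgren–Chriss problem as formulated in [6, Section 2.1], the state consists of a price and an inventory, and only the price is noisy. The parameters are
$$A_t=I,\qquad B_t=(-\gamma,-1)^\top,\qquad R_t=R>0,\qquad Q_t=\mathrm{diag}(0,a_t),\quad a_t\ge0 .$$
The constraints in [6, Section 5.1] are
$$\mathcal S_t=\{(k^1,k^2):\ k^1\le0,\ k^2\le0,\ \bar\gamma k^1+k^2\ge-1+\zeta\}.$$
To meet its hypotheses, [6] adds a penalty on the squared price and randomizes the initial inventory.

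Neither change is needed here. The recursion gives $P_t^*=\mathrm{diag}(0,p_t)$ with $p_t\geq0$, and $K_t^*=(0,-p_{t+1}/(R+p_{t+1}))$. Thus $\mathbf K^*\in\mathcal S$ whenever $\zeta\le\min_tR/(R+p_{t+1})$. Since $\mathcal S$ is polyhedral, Lemma 3.1 and Theorem 3.2 give linear convergence from every feasible policy, even for a deterministic initial price and inventory.

## 3 Exact Gradient Methods with Known Parameters

For a policy $\mathbf K$, write
$$G(\mathbf K)=C(\mathbf K)-C(\mathbf K^*),\qquad\Delta_t=K_t-K_t^*,\qquad F_t=A_t-B_tK_t,\qquad\Sigma_t=\mathbb E[x_tx_t^\top].$$
A star denotes the corresponding quantity under $\mathbf K^*$. The trajectories $x_t$ and $x_t^*$ share the same initial state and noise.

**Excitation under the Optimal Policy.** Define
$$q(\mathbf K)=\sum_t\mathbb E|\Delta_tx_t^*|^2,\qquad\mathcal S^*=\{\mathbf K\in\mathcal S:q(\mathbf K)=0\},\qquad D(\mathbf K)=\min_{\mathbf K'\in\mathcal S^*}\|\mathbf K-\mathbf K'\|_F^2 .$$
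The function $q$ is a convex quadratic. Lemma 3.4 will show that $\mathcal S^*$ is the set of optimal feasible policies. Let $\sigma_*$ be the largest number in $[0,1]$ such that
$$q(\mathbf K)\ge\sigma_*D(\mathbf K)\qquad\text{for all }\mathbf K\in\mathcal S. \tag{3.1}$$

**Lemma 3.1.** Without constraints, $\sigma_*$ is the minimum of $1$ and the nonzero eigenvalues of $\Sigma_0^*,\dots,\Sigma_{T-1}^*$, so $\sigma_*>0$. We also have $\sigma_*>0$ if $\mathcal S$ is polyhedral. For every $\mathcal S$, we have $\sigma_*\ge\min\{1,\min_t\sigma_{\min}(\Sigma_t^*)\}$.

**Exact Gradient Descent.** With $\Pi_{\mathcal S}$ the Euclidean projection, the update is
$$\mathbf K^{n+1}=\Pi_{\mathcal S}\big(\mathbf K^n-\eta\nabla C(\mathbf K^n)\big). \tag{3.2}$$

**Theorem 3.2 (Global Convergence without Non-degeneracy).** There are constants $\eta_0$ and $c$ such that, for all $0<\eta\le\eta_0$ and $n\ge1$, the iterates (3.2) satisfy $\|\mathbf K^n\|_F\le c$ and
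$$C(\mathbf K^n)-C(\mathbf K^*)\le\frac{c}{\eta n}\exp\Big(-\frac{\eta\sigma_*n}{c}\Big).$$
If $\sigma_*>0$, as is always the case without constraints, then $\mathbf K^n$ converges to an optimal policy.

The proof uses two inequalities for the gradient. A global one confines the iterates and gives the factor $1/n$. A local one gives the exponential factor.

### 3.1 Regularity of the Cost

Set $X_T=0$ and
$$X_t=\Delta_t^\top H_t\Delta_t+F_t^\top X_{t+1}F_t,\qquad E_t=H_t\Delta_t-B_t^\top X_{t+1}F_t,\qquad g_t=\mathbb E\big[x_t^\top\Delta_t^\top H_t\Delta_tx_t\big].$$
The matrix $X_t$ is positive semidefinite and depends only on the gains $K_t,\dots,K_{T-1}$.

The next lemma collects standard identities; compare [6, Lemmas 3.5 and 3.7]. We write $\mathbf K+U^{[t]}$ for the policy obtained by adding $U$ to $K_t$ only.

**Lemma 3.3.** We have $G=\sum_tg_t$ and
$$\mathbb E\big[x_t^\top F_t^\top X_{t+1}F_tx_t\big]\le\sum_{s>t}g_s. \tag{3.3}$$
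Moreover, for every $U\in\mathbb R^{k\times d}$,
$$C(\mathbf K+U^{[t]})=C(\mathbf K)+2\langle E_t\Sigma_t,U\rangle+\operatorname{Tr}\big(U^\top(H_t+B_t^\top X_{t+1}B_t)U\Sigma_t\big). \tag{3.4}$$
In particular, $\nabla_tC=2E_t\Sigma_t$.

**Lemma 3.4.** Let $y_t=x_t-x_t^*$. For each $r>0$ there is $h\ge1$, depending only on $M$ and $r$, such that the following hold on the ball $\|\mathbf K-\mathbf K^*\|_F\le r$. The gradient $\nabla C$ is $h$-Lipschitz, and
$$q/h\le G\le hq,\qquad\sum_t\mathbb E|y_t|^2\le hG,\qquad\sum_t\mathbb E|E_tx_t|^2\le hG,\qquad\|\nabla C\|_F^2\le hG .$$

Lemmas 3.1, 3.3 and 3.4 are proved in Appendix A.1.

### 3.2 Global and Local Inequalities for the Gradient

For positive weights $\lambda_t$, put $\langle\mathbf U,\mathbf V\rangle_\lambda=\sum_t\lambda_t\langle U_t,V_t\rangle$ and
$$V(\mathbf K)=\sum_t\lambda_t\|K_t-K_t^*\|_F^2 .$$
In the next lemma the region depends on the weights, and the weights must be suitable for that region. This can be arranged because $X_{t+1}$ involves only gains later than $t$.

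**Lemma 3.5 (Global Inequality).** For every $b\ge1$ there are weights $0<\lambda_0\le\dots\le\lambda_{T-1}=1$, depending only on $M$ and $b$, such that
$$\langle\nabla C(\mathbf K),\mathbf K-\mathbf K^*\rangle_\lambda\ge\frac{\lambda_0}{2}G(\mathbf K)\qquad\text{on }\mathcal E:=\{V\le b^2\}.$$

*Proof.* Set $\lambda_{T-1}=\kappa_{T-1}=1$. Let $t\le T-2$ and suppose that $\lambda_s$ has been chosen for all $s>t$. The conditions
$$\|\Delta_s\|_F^2\le b^2/\lambda_s\qquad(s>t)$$
bound $X_{t+1}$. Hence there is $\kappa_t\ge1$, depending only on $M$ and $b$, such that they imply $B_t^\top X_{t+1}B_t\preceq\kappa_tH_t$. Define $\lambda_t=\lambda_{t+1}/(3\kappa_t)$.

Every $\mathbf K\in\mathcal E$ satisfies all these conditions. By the Cauchy–Schwarz inequality for the form $X_{t+1}$, and by (3.3),
$$\begin{aligned}\langle\nabla_tC,\Delta_t\rangle&=2g_t-2\,\mathbb E\big[(B_t\Delta_tx_t)^\top X_{t+1}F_tx_t\big]\\&\ge2g_t-2\Big(\kappa_tg_t\sum_{s>t}g_s\Big)^{1/2}\ \ge\ g_t-\kappa_t\sum_{s>t}g_s .\end{aligned}$$
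Multiply by $\lambda_t$ and sum over $t$. Since $\lambda_t\le\lambda_{t+1}/3$, the coefficient of $g_s$ is
$$\lambda_s-\sum_{t<s}\lambda_t\kappa_t=\lambda_s-\frac13\sum_{t<s}\lambda_{t+1}\ge\frac{\lambda_s}{2}\ge\frac{\lambda_0}{2}.\qquad\square$$

From now on, $h$ is the number given by Lemma 3.4 for $r=b/\sqrt{\lambda_0}$, so that lemma applies on $\mathcal E$. We also set $\beta=1/(4h^2)$. By (3.1),
$$\sigma_*D\le hG\qquad\text{on }\mathcal E\cap\mathcal S. \tag{3.5}$$

The function $V$ need not tend to zero along the iteration, because optimal policies need not be unique. For a linear rate we compare $\mathbf K$ with the nearest optimal policy.

**Lemma 3.6 (Local Inequality).** Every policy satisfies
$$G(\mathbf K)=\sum_t\mathbb E\big[(\Delta_tx_t^*)^\top E_tx_t\big]. \tag{3.6}$$
Consequently, for $\mathbf K\in\mathcal E$ and $\bar{\mathbf K}\in\mathcal S^*$,
$$\langle\nabla C(\mathbf K),\mathbf K-\bar{\mathbf K}\rangle\ge2\big(1-h\|\mathbf K-\bar{\mathbf K}\|_F\big)G(\mathbf K).$$

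*Proof.* Let $a_t=\mathbb E[y_t^\top X_tx_t]$, so that $a_0=a_T=0$. The vector $y_{t+1}=F_ty_t-B_t\Delta_tx_t^*$ is independent of $w_t$. Therefore
$$a_{t+1}=\mathbb E\big[(F_ty_t-B_t\Delta_tx_t^*)^\top X_{t+1}F_tx_t\big].$$
The recursion for $X_t$ gives
$$\begin{aligned}a_t-a_{t+1}&=\mathbb E\big[(\Delta_ty_t)^\top H_t\Delta_tx_t\big]+\mathbb E\big[(\Delta_tx_t^*)^\top B_t^\top X_{t+1}F_tx_t\big]\\&=g_t-\mathbb E\big[(\Delta_tx_t^*)^\top E_tx_t\big].\end{aligned}$$
Summing over $t$ proves (3.6).

Since $q(\bar{\mathbf K})=0$, we have $(K_t-\bar K_t)x_t^*=\Delta_tx_t^*$ almost surely. Writing $x_t=x_t^*+y_t$, we obtain
$$\langle\nabla C,\mathbf K-\bar{\mathbf K}\rangle=2\sum_t\mathbb E\big[((K_t-\bar K_t)x_t)^\top E_tx_t\big]=2G+2\sum_t\mathbb E\big[((K_t-\bar K_t)y_t)^\top E_tx_t\big].$$
By Cauchy–Schwarz and Lemma 3.4, the last term is at most $2h\|\mathbf K-\bar{\mathbf K}\|_FG$ in absolute value. $\square$

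**Corollary 3.7 (Gradient Dominance).** Without constraints, on the ball $\|\mathbf K-\mathbf K^*\|_F\le b$ we have
$$G\,(G+\sigma_*)\le c_b\|\nabla C\|_F^2,$$
where $c_b$ depends only on $M$ and $b$.

*Proof.* The ball lies in $\mathcal E$, and Lemma 3.5 gives $\lambda_0G\le2b\|\nabla C\|_F$. This bounds $G^2$. If $D>\beta$, then (3.5) gives $\sigma_*G\le hG^2/\beta$. If $D\le\beta$, then Lemma 3.6 gives $G\le\sqrt D\,\|\nabla C\|_F$, and (3.5) yields $\sigma_*G\le h\|\nabla C\|_F^2$. $\square$

### 3.3 Convergence Analysis

Fix a constant $b$ with $b^2\ge1+\|\mathbf K^0-\mathbf K^*\|_F^2$. Then $V(\mathbf K^0)\le b^2-1$, and $\lambda_0$, $h$ and $\beta$ are constants. Put $\eta_0=\lambda_0/(2h)$.

The next lemma allows a gradient error $\mathbf z$, for use in Section 4.

**Lemma 3.8 (One Step).** Let $0<\eta\le\eta_0$ and $\mathbf K\in\mathcal E\cap\mathcal S$. Let $\bar{\mathbf K}$ be the point of $\mathcal S^*$ nearest to $\mathbf K$, and set
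$$\mathbf Y=\mathbf K-\eta\nabla C(\mathbf K),\qquad\mathbf K^+=\Pi_{\mathcal S}(\mathbf Y-\eta\mathbf z).$$
Then $V(\mathbf Y)\le V(\mathbf K)$ and
$$V(\mathbf K^+)\le V(\mathbf K)-\tfrac12\eta\lambda_0G(\mathbf K)-2\eta\langle\mathbf Y-\mathbf K^*,\mathbf z\rangle_\lambda+\eta^2\|\mathbf z\|_F^2. \tag{3.7}$$
If also $D(\mathbf K)\le\beta$, then $\|\mathbf Y-\bar{\mathbf K}\|_F^2\le D(\mathbf K)$ and
$$D(\mathbf K^+)\le D(\mathbf K)-\eta G(\mathbf K)-2\eta\langle\mathbf Y-\bar{\mathbf K},\mathbf z\rangle+\eta^2\|\mathbf z\|_F^2. \tag{3.8}$$

*Proof.* Lemmas 3.4 and 3.5, with $\lambda_t\le1$, give
$$V(\mathbf Y)\le V(\mathbf K)-\eta\lambda_0G+\eta^2hG\le V(\mathbf K)-\tfrac12\eta\lambda_0G .$$
The projection acts separately on each stage, where it is non-expansive and fixes $K_t^*$. Hence $V(\mathbf K^+)\le V(\mathbf Y-\eta\mathbf z)$, and expanding the square proves (3.7).

If $D(\mathbf K)\le\beta$, Lemmas 3.4 and 3.6 give
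$$\|\mathbf Y-\bar{\mathbf K}\|_F^2\le D(\mathbf K)-2\eta G+\eta^2hG\le D(\mathbf K)-\eta G .$$
Now use $D(\mathbf K^+)\le\|\mathbf K^+-\bar{\mathbf K}\|_F^2\le\|\mathbf Y-\eta\mathbf z-\bar{\mathbf K}\|_F^2$. $\square$

We write $G_n$, $V_n$ and $D_n$ for the values at $\mathbf K^n$.

*Proof of Theorem 3.2.* By (3.7) with $\mathbf z=0$, all iterates lie in $\mathcal E\cap\mathcal S$, and $\frac12\eta\lambda_0\sum_nG_n\le b^2$. Since $\nabla C$ is $h$-Lipschitz on the convex set $\mathcal E$, the projection inequality gives
$$G_{n+1}\le G_n-(1/\eta-h/2)\|\mathbf K^{n+1}-\mathbf K^n\|_F^2\le G_n .$$
It follows that
$$G_n\le\frac{2b^2}{\lambda_0\eta n}. \tag{3.9}$$
This proves the theorem if $\sigma_*=0$.

Otherwise, let $n_0=\lceil2b^2h/(\lambda_0\beta\eta\sigma_*)\rceil$. For $n\ge n_0$, (3.5) and (3.9) give $D_n\le\beta$. Then (3.8) and (3.5) give
$$D_{n+1}\le D_n-\eta G_n\le(1-\eta\sigma_*/h)D_n .$$
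For $n\ge4n_0$ and $l=\lceil n/2\rceil$, monotonicity of $G_n$ now yields
$$\frac{\eta n}{2}G_n\le\eta\sum_{i=l}^nG_i\le D_l\le\exp\Big(-\frac{\eta\sigma_*n}{4h}\Big).$$
For $n<4n_0$, the product $\eta\sigma_*n$ is bounded by a constant, so (3.9) suffices after enlarging $c$.

Finally, $\|\mathbf K^{n+1}-\mathbf K^n\|_F\le\eta\sqrt{hG_n}$ is summable. The iterates therefore converge, and their limit is optimal. $\square$

## 4 Sample-based Methods with Unknown Parameters

The learner now submits a policy and observes the total cost of one trajectory. Each trajectory has a fresh, independent initial state and noise. No states are observed. We use the estimator of [6, Algorithm 1], with the smoothing radius fixed at one.

**Algorithm 1 (Gradient Estimation).** Given a policy $\mathbf K$ and a batch size $m$:

1. For each $t$ and each $i=1,\dots,m$, draw $U_t^i$ independently and uniformly from the unit Frobenius sphere in $\mathbb R^{k\times d}$.
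2. Observe the cost $\hat c_t^{\,i}$ of one trajectory under $\mathbf K+(U_t^i)^{[t]}$.
3. Return $\widehat\nabla_tC(\mathbf K)=\frac{kd}{m}\sum_{i=1}^m\hat c_t^{\,i}U_t^i$ for each $t$.

This uses $Tm$ trajectories. The update is
$$\mathbf K^{n+1}=\Pi_{\mathcal S}\big(\mathbf K^n-\eta\widehat\nabla C(\mathbf K^n)\big). \tag{4.1}$$

**Assumption 4.1 (Tails).** The vector $\xi=(x_0,w_0,\dots,w_{T-1})$ satisfies $\mathbb E\exp(|\xi|^2/M)\le2$.

The sub-Gaussian assumption of [6] implies this, with $M$ polynomial in its parameters, $T$ and $d$.

**Theorem 4.2 (Sample Complexity).** Under Assumption 4.1 there are constants $c_1,c_2,c$ with the following property. Let $0<\epsilon\le1$, $0<\delta\le\frac12$ and $0\le\sigma\le\sigma_*$. Put $s=\epsilon+\sigma$ and
$$J=\lfloor\log_2(s/\epsilon)\rfloor,\qquad N=\lceil c_1/s\rceil,\qquad p_j=J-j+\log(10/\delta),\qquad m_j=\lceil c_22^jp_j/s\rceil .$$
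Run (4.1) with $\eta=\eta_0$ for epochs $j=0,\dots,J$, where epoch $j$ consists of the iterations $jN\le n<(j+1)N$ and uses batch size $m_j$. Let $\widehat{\mathbf K}$ be the average of $\mathbf K^n$ over epoch $J$.

Then $C(\widehat{\mathbf K})-C(\mathbf K^*)\le\epsilon$ with probability at least $1-\delta$. The number of trajectories is at most
$$\frac{c\log(1/\delta)}{\epsilon(\epsilon+\sigma)} .$$

The choice $\sigma=0$ requires no knowledge of the excitation. On the event of success in the proof, every queried policy has norm at most a constant. We may therefore stop the algorithm before it exceeds that bound without losing the guarantee. The next theorem shows that the rate is optimal among algorithms with bounded queries.

**Theorem 4.3 (Lower Bound).** Let $\epsilon>0$, $\sigma\ge0$, $\epsilon+\sigma\le1$ and $0<\delta<\frac14$. There are two unconstrained problems with $\sigma_*\ge\sigma$, satisfying our assumptions with an absolute constant $M$, for which the following holds.

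Suppose an adaptive randomized algorithm observes the costs of $n$ trajectories under policies of norm at most $r$. If it returns an $\epsilon$-optimal policy with probability at least $1-\delta$ in both problems, then
$$n\ge\frac{\log(1/(4\delta))}{4r^2\,\epsilon(\epsilon+\sigma)} .$$

In the setting of [6], all constants can be made polynomial and averaging is unnecessary. Below, $\mathrm{poly}(M)$ denotes a quantity bounded by an absolute power of $M$. Recall that $M$ bounds $T$, $d$ and $k$.

**Theorem 4.4 (Non-degenerate Case).** Suppose there are no constraints and Assumption 4.1 holds. Suppose also that $C(\mathbf K^0)\le M$, that $Q_t,R_t\succeq I/M$, and that $\Sigma_t\succeq I/M$ under every policy.

There is a step size $\eta$ with $1/\eta=\mathrm{poly}(M)$ for which (3.2) satisfies $G_n\le M(1-\eta/(4M^5))^n$. For $0<\epsilon\le1$ and $0<\delta\le\frac12$, the method (4.1) with this step size and suitable batches has an $\epsilon$-optimal last iterate with probability at least $1-\delta$. It uses $\mathrm{poly}(M)\,\epsilon^{-1}\log(1/\delta)$ trajectories.

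Theorem 4.4 is proved in Appendix A.2.

### 4.1 Analysis of the Gradient Estimator

For $0\le s\le t\le T$, let $\Phi_{t,s}=F_{t-1}\cdots F_s$, with $\Phi_{t,t}=I$. Let $\Lambda(\mathbf K)\ge1$ be the largest of the norms $\|K_t\|$ and $\|\Phi_{t,s}\|$. Write $\ell=Tkd$.

**Lemma 4.5 (No Smoothing Bias).** Under Assumption 4.1, the error $\mathbf z=\widehat\nabla C(\mathbf K)-\nabla C(\mathbf K)$ has mean zero. If $\Lambda(\mathbf K)\le\Lambda$, there is $\nu\ge1$, polynomial in $M$ and $\Lambda$, such that
$$\mathbb E\,e^{\theta\langle\mathbf v,\mathbf z\rangle}\le e^{\nu^2\theta^2/m}\qquad\text{for }\|\mathbf v\|_F\le1,\ |\theta|\le m/\nu. \tag{4.2}$$

*Proof.* Multiply (3.4) by $kd\,U$ and average over the unit sphere. The constant and quadratic terms vanish by the symmetry $U\mapsto-U$. The linear term gives $\nabla_tC$. Hence the estimator is unbiased.

Changing one gain by a matrix of norm at most one leaves every transition matrix bounded by $\Lambda+M\Lambda^2$. Since $x_t=\Phi_{t,0}x_0+\sum_{s<t}\Phi_{t,s+1}w_s$, each observed cost is bounded in absolute value by $|\xi|^2$ times a polynomial in $M$ and $\Lambda$. For $m=1$, the centered variable $\langle\mathbf v,\mathbf z\rangle$ thus has polynomially bounded sub-exponential norm.

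A centered variable $Z$ with $\mathbb E e^{|Z|/a}\le2$ satisfies $\mathbb E e^{\theta Z}\le e^{\nu^2\theta^2}$ for $|\theta|\le1/\nu$, where $\nu$ is an absolute multiple of $a$ [19, Proposition 2.7.1]. This proves (4.2) for $m=1$. Independence gives the general case. $\square$

**Lemma 4.6 (Concentration).** Let $\mathbf z^1,\dots,\mathbf z^N$ be adapted, each satisfying (4.2) conditionally on the past. Let $\mathbf v^n$ be predictable with $\|\mathbf v^n\|_F\le1$, and let $1\le p\le m$.

(a) With probability at least $1-2e^{-p}$, every interval $I\subseteq\{1,\dots,N\}$ satisfies
$$\Big|\sum_{n\in I}\langle\mathbf v^n,\mathbf z^n\rangle\Big|\le4\nu\sqrt{Np/m}.$$

(b) With probability at least $1-e^{-p}$, we have $\sum_n\|\mathbf z^n\|_F^2\le8\ell\nu^2Np/m$.

The proof is in Appendix A.2.

### 4.2 Proof of Theorem 4.2

Let $\nu$ be a constant for which (4.2) holds throughout $\mathcal E$. Choose $c_1\ge2$, and then $c_2\ge2$, so large that
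$$\gamma:=\frac{2b^2}{\lambda_0\eta c_1}\le\frac{\beta}{16h},\qquad\frac{2\ell\nu^2c_1}{c_2}\le\omega:=\frac{\beta}{(128b)^2}.$$
Since $s\le2$, we have $N\le2c_1/s$ and $1\le p_j\le m_j$. Hence
$$\eta^2\ell\nu^2Np_j/m_j\le2^{-j}\omega. \tag{4.3}$$
Put $\beta_j=2^{-j}\beta$.

**Step 1: Control of the errors.** Let $\mathbf z^n$ be the gradient error at iteration $n$ if $\mathbf K^n\in\mathcal E$, and zero otherwise. In the notation of Lemma 3.8, define for $n$ in epoch $j$
$$\mathbf v^n=b^{-1}\big(\lambda_t(Y_t^n-K_t^*)\big)_t\,\mathbf 1_{\{\mathbf K^n\in\mathcal E\}},\qquad\tilde{\mathbf v}^n=\beta_j^{-1/2}(\mathbf Y^n-\bar{\mathbf K}^n)\,\mathbf 1_{\{\mathbf K^n\in\mathcal E,\ D_n\le\beta_j\}} .$$
Both sequences are predictable. By Lemma 3.8, their terms have norm at most one.

In each epoch, apply Lemma 4.6(a) to both sequences and Lemma 4.6(b) once. The total failure probability is at most $5\sum_je^{-p_j}\le\delta$. We work on the complementary event. By (4.3), every interval $I$ in epoch $j$ satisfies
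$$\sum_{n\in I}\big(-2\eta b\langle\mathbf v^n,\mathbf z^n\rangle+\eta^2\|\mathbf z^n\|_F^2\big)\le8b\sqrt{2^{-j}\omega}+8\cdot2^{-j}\omega\le\frac{2^{-j/2}}{8}, \tag{4.4}$$
$$\sum_{n\in I}\big(-2\eta\sqrt{\beta_j}\langle\tilde{\mathbf v}^n,\mathbf z^n\rangle+\eta^2\|\mathbf z^n\|_F^2\big)\le8\sqrt{\beta_j2^{-j}\omega}+8\cdot2^{-j}\omega\le\frac{\beta_j}{8}. \tag{4.5}$$

**Step 2: Confinement.** The bounds in (4.4) sum over $j$ to less than one. Induction on $n$, using (3.7), therefore gives
$$V_n+\tfrac12\eta\lambda_0\sum_{i<n}G_i\le V_0+1\le b^2. \tag{4.6}$$
In particular, all iterates lie in $\mathcal E$.

Next suppose that $n_1$ is in epoch $j$ and $D_{n_1}\le\beta_j/2$. Induction using (3.8) and (4.5) gives
$$D_n+\eta\sum_{i=n_1}^{n-1}G_i\le D_{n_1}+\beta_j/8\qquad\text{for }n_1\le n\le(j+1)N. \tag{4.7}$$
The right side is below $\beta_j$, so (3.8) applies and the indicator in $\tilde{\mathbf v}^n$ equals one at every step of this induction.

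**Step 3: Progress between epochs.** Let $\bar G_j$ be the average of $G_n$ over epoch $j$. We claim that
$$\bar G_j\le\gamma s2^{-j}. \tag{4.8}$$
For $j=0$ this follows from (4.6).

Suppose (4.8) holds for some $j<J$. Then $J\ge1$, so $\sigma\ge\epsilon$ and $s\le2\sigma_*$. Choose $n_1$ in epoch $j$ with $G_{n_1}\le\bar G_j$. By (3.5),
$$D_{n_1}\le2h\gamma2^{-j}\le\beta_j/8 .$$
Now (4.7) gives $D_{(j+1)N}\le\beta_j/4=\beta_{j+1}/2$. Applying (4.7) from the start of epoch $j+1$ gives $\eta N\bar G_{j+1}\le\beta_{j+1}$. Thus
$$\bar G_{j+1}\le\frac{s2^{-j-1}}{\eta c_1}\le\gamma s2^{-j-1},$$
which proves the claim.

**Step 4: Averaging and counting.** The average $\widehat{\mathbf K}$ lies in $\mathcal E\cap\mathcal S$. Although $G$ need not be convex, it is comparable on $\mathcal E$ to the convex function $q$. Lemma 3.4, (4.8) and $s2^{-J}\le2\epsilon$ give
$$G(\widehat{\mathbf K})\le h\,q(\widehat{\mathbf K})\le h^2\bar G_J\le2h^2\gamma\epsilon\le\epsilon .$$
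Finally, $\sum_j2^jp_j\le2^{J+1}(1+\log(10/\delta))$ and $2^J\le s/\epsilon$. The number of trajectories is therefore
$$TN\sum_jm_j\le\frac{8Tc_1c_2\,(1+\log(10/\delta))}{\epsilon s}.\qquad\square$$

### 4.3 Proof of Theorem 4.3

We use Le Cam's two-point method. Let $s=\epsilon+\sigma$, $T=k=1$ and $d=7$. Take
$$A_0=\theta e_1e_1^\top,\quad B_0=e_1,\quad Q_0=Q_1=I,\quad R_0=1,\quad x_0=\sqrt s\,e_1,\quad w_0\sim\mathcal N(0,I-e_1e_1^\top).$$
Then $\sigma_*=s$. With $a=K_0e_1$, the observed cost has the law of
$$s\big(1+a^2+(\theta-a)^2\big)+\chi_6^2,$$
and $G=2s(a-\theta/2)^2$.

The two problems are $\theta=\pm2\sqrt{\epsilon/s}$, so $|\theta|\le2$. If $a\theta\le0$, then $G\ge2\epsilon$. An $\epsilon$-optimal policy therefore identifies the sign of $\theta$.

For a query with $|a|\le r$, the two cost distributions differ by a translation of size $4y$, where $0\le y\le2r\sqrt{s\epsilon}$. The $\chi_6^2$ density is $f(x)=x^2e^{-x/2}/16$ for $x>0$. The Hellinger affinity of the two distributions is thus
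$$\int_0^\infty\sqrt{f(x)f(x+4y)}\,dx=(1+y)e^{-y}\ge e^{-y^2/2}\ge e^{-2r^2s\epsilon}.$$
Condition on the internal randomness of the algorithm and integrate out the observations from last to first. This shows that the laws $\mathbb P_\pm$ of the whole experiment have affinity at least $e^{-2nr^2s\epsilon}$.

The two error probabilities of any test sum to at least $\int\min(d\mathbb P_+,d\mathbb P_-)$. By Cauchy–Schwarz, this is at least half the squared affinity. Hence $2\delta\ge\frac12e^{-4nr^2s\epsilon}$, which is the stated bound. $\square$

### 4.4 Discussion

**Remark 4.7 (Sharpness of the Iteration Bound).** In the example of Section 4.3, take $\theta=1$, $\mathbf K^0=0$ and $\eta\le1/8$. Exact gradient descent gives $G_n=\frac s2(1-4\eta s)^{2n}$. Whenever $s=\sigma+1/(\eta n)\le1$, this choice of $s$ gives
$$G_n\ge\frac{e^{-16}}{2\eta n}e^{-16\eta\sigma n}.$$
So Theorem 3.2 is sharp, up to the value of $c$, over problems with $\sigma_*\ge\sigma$.

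**Remark 4.8 (Dependence on the Horizon).** Consider the noiseless scalar problem with $A_t=2$, $B_t=Q_t=R_t=1$, $x_0=1$ and $\mathbf K^0=(2,0,\dots,0)$. Here $C(\mathbf K^0)=5$ and $\nabla C(\mathbf K^0)=(4,0,\dots,0)$. After one step, $x_T=2^{T+1}\eta$, so $C(\mathbf K^1)\ge4^{T+1}\eta^2$. Hence $\max\{c,1/\eta_0\}$ in Theorem 3.2 must grow at least exponentially in $T$, even when the initial cost is bounded. The polynomial bound for (3.2) in Theorem 4.4 therefore cannot extend to all degenerate problems.

**Remark 4.9 (Constraints that Couple the Stages).** The product structure in Assumption 2.2 cannot be dropped. Take the noiseless scalar problem with $T=2$, $A_t=B_t=R_t=Q_2=x_0=1$ and $Q_0=Q_1=0$. Then
$$G=\tfrac32\Delta_0^2+2\Delta_1^2\big(\tfrac23-\Delta_0\big)^2 .$$
On the line $\Delta_1=9\Delta_0$ through $\mathbf K^*$, this equals $13/6$ at $\Delta_0=1/3$ and $2/3$ at $\Delta_0=2/3$, and it tends to infinity with $\Delta_0$. So there is a suboptimal local minimum on the line with $\Delta_0>1/3$. It is a fixed point of the projected method.

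## A Proofs of Technical Results

### A.1 Proofs in Section 3

*Proof of Lemma 3.1.* We have $q=\sum_t\|\Delta_t(\Sigma_t^*)^{1/2}\|_F^2$. Without constraints, $D=\sum_t\|\Delta_t\Pi_t\|_F^2$, where $\Pi_t$ is the orthogonal projection onto the range of $\Sigma_t^*$. Diagonalizing each $\Sigma_t^*$ gives the first claim.

Hoffman's theorem [9] states that the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a fixed multiple of the norm of the violation. Apply it to the inequalities defining $\mathcal S$ together with the equations $\Delta_t(\Sigma_t^*)^{1/2}=0$. At a point of $\mathcal S$ the violation has norm $\sqrt q$, which gives the second claim.

The last claim follows from $D(\mathbf K)\le\|\mathbf K-\mathbf K^*\|_F^2$. $\square$

*Proof of Lemma 3.3.* Completing the square gives
$$x^\top Q_tx+u^\top R_tu+(A_tx+B_tu)^\top P_{t+1}^*(A_tx+B_tu)=x^\top P_t^*x+(u+K_t^*x)^\top H_t(u+K_t^*x).$$
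Taking expectations along the trajectory and summing, we find
$$C(\mathbf K)=\mathbb E[x_0^\top P_0^*x_0]+\sum_t\operatorname{Tr}(P_{t+1}^*W_t)+\sum_tg_t .$$
Thus $G=\sum_tg_t$.

The recursion for $X_s$ and the identity $\Sigma_{s+1}=F_s\Sigma_sF_s^\top+W_s$ give
$$g_s=\operatorname{Tr}(X_s\Sigma_s)-\operatorname{Tr}(X_{s+1}\Sigma_{s+1})+\operatorname{Tr}(X_{s+1}W_s).$$
Summing over $s>t$ yields
$$\sum_{s>t}g_s=\operatorname{Tr}(F_t^\top X_{t+1}F_t\Sigma_t)+\sum_{s\ge t}\operatorname{Tr}(X_{s+1}W_s),$$
which implies (3.3). It also shows that $G$ equals
$$\operatorname{Tr}\big((\Delta_t^\top H_t\Delta_t+F_t^\top X_{t+1}F_t)\Sigma_t\big)$$
plus terms independent of $K_t$. Neither $\Sigma_t$ nor $X_{t+1}$ depends on $K_t$. Replacing $(\Delta_t,F_t)$ by $(\Delta_t+U,F_t-B_tU)$ proves (3.4). $\square$

*Proof of Lemma 3.4.* Write $\lesssim$ for an inequality up to a factor depending only on $M$ and $r$. The matrices $P_t^*$, $H_t$ and $K_t^*$ are bounded by constants. On the ball, $F_t$, $X_t$, $\Sigma_t$ and the Hessian of $C$ are polynomials in bounded quantities, so they are bounded. This gives the Lipschitz claim. It also shows that $G$ is comparable to $\sum_t\mathbb E|\Delta_tx_t|^2$.

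We have $y_0=0$ and
$$y_{t+1}=F_t^*y_t-B_t\Delta_tx_t=F_ty_t-B_t\Delta_tx_t^* .$$
The first recursion gives $\sum_t\mathbb E|y_t|^2\lesssim G$, and the second gives $\sum_t\mathbb E|y_t|^2\lesssim q$. Since $\Delta_tx_t-\Delta_tx_t^*=\Delta_ty_t$, we obtain both $q\lesssim G$ and $G\lesssim q$.

By the definition of $E_t$ and (3.3),
$$\mathbb E|E_tx_t|^2\le2\|H_t\|g_t+2\|B_t\|^2\|X_{t+1}\|\sum_{s>t}g_s\lesssim G .$$
Finally,
$$\|\nabla_tC\|_F^2=4\|\mathbb E[E_tx_tx_t^\top]\|_F^2\le4\,\mathbb E|E_tx_t|^2\,\mathbb E|x_t|^2\lesssim G.\qquad\square$$

### A.2 Proofs in Section 4

*Proof of Lemma 4.6.* (a) Let $S_l=\sum_{n\le l}\langle\mathbf v^n,\mathbf z^n\rangle$ and $\theta=\sqrt{pm/N}/\nu\le m/\nu$. By (4.2), both processes $\exp(\pm\theta S_l-l\nu^2\theta^2/m)$ are nonnegative supermartingales. The maximal inequality gives
$$\mathbb P\Big(\max_l|S_l|>2\nu\sqrt{Np/m}\Big)\le2e^{-2p+p}=2e^{-p}.$$
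Every sum over an interval is a difference of two values of $S_l$.

(b) Let $Z$ be one coordinate of one $\mathbf z^n$, and let $\theta=\sqrt{pm}/\nu\le m/\nu$. Then $\mathbb E e^{\theta|Z|}\le2e^p$. Since $a^{2p}\le(2p/e)^{2p}e^a$ for $a\ge0$,
$$\|Z^2\|_{L^p}\le2^{1/p}e\Big(\frac{2p}{e\theta}\Big)^2\le\frac{8\nu^2p}{em}.$$
Sum over the $\ell N$ coordinates using Minkowski's inequality, and apply Markov's inequality to the $p$-th power. $\square$

*Proof of Theorem 4.4.* Let $\mathcal L=\{G\le M\}$. Since $0\le C(\mathbf K^*)\le C(\mathbf K^0)\le M$, this set contains $\mathbf K^0$, and $C\le2M$ on it.

*Smoothness.* The hypotheses give
$$C\ge\operatorname{Tr}(\Sigma_t)/M,\qquad C\ge\|K_t\|^2/M^2,\qquad\Sigma_t\succeq\Phi_{t,s}\Phi_{t,s}^\top/M .$$
Hence $\Lambda(\mathbf K)\le\sqrt{2M^3}\le M^2$ on $\mathcal L$.

Let $\mathbf K\in\mathcal L$ and $\|\mathbf K'-\mathbf K\|_F\le r_0:=1/(2M^4)$. The identity
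$$\Phi'_{t,s}=\Phi_{t,s}-\sum_{j=s}^{t-1}\Phi_{t,j+1}B_j(K_j'-K_j)\Phi'_{j,s}$$
gives $\max\|\Phi'_{t,s}\|\le M^2+\frac12\max\|\Phi'_{t,s}\|$. Thus $\Lambda(\mathbf K')\le2M^2$.

With the conventions $W_{-1}=\Sigma_0$, $K_T=0$ and $R_T=0$,
$$C(\mathbf K)=\sum_{0\le s\le t\le T}\operatorname{Tr}\big((Q_t+K_t^\top R_tK_t)\Phi_{t,s}W_{s-1}\Phi_{t,s}^\top\big).$$
For $s\le j<t$, the derivative of $\Phi_{t,s}$ in the direction $U^{[j]}$ is $-\Phi_{t,j+1}B_jU\Phi_{j,s}$. So the first and second derivatives of $C$ are sums of polynomially many terms, each containing at most four transition matrices. The gradient and Hessian are therefore bounded on the $r_0$-neighborhood of $\mathcal L$ by some $L=\mathrm{poly}(M)$, with $L\ge1$.

*Gradient dominance.* We have $\|\Sigma_t^*\|\le M^2$ and $G\ge\|\mathbf K-\mathbf K^*\|_F^2/M^2$, so $q\le M^4G$. Also, $\Sigma_t\preceq M\Sigma_t^2$ gives $\sum_t\mathbb E|E_tx_t|^2\le M\|\nabla C\|_F^2$. Applying Cauchy–Schwarz to (3.6), we obtain
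$$G\le M^5\|\nabla C\|_F^2 .$$

*Iteration.* Put $\eta=r_0/(2L)$ and $\alpha=\eta/(4M^5)$. If $\mathbf K^n\in\mathcal L$ and the gradient error satisfies $\|\mathbf z^n\|_F\le1$, the step has length at most $r_0$. Taylor's inequality then gives
$$G_{n+1}\le G_n-\frac\eta2\|\nabla C(\mathbf K^n)\|_F^2+\frac\eta2\|\mathbf z^n\|_F^2\le(1-2\alpha)G_n+\frac\eta2\|\mathbf z^n\|_F^2 .$$
Let $\epsilon_n=M(1-\alpha)^n$. By induction, $G_n\le\epsilon_n$ provided that
$$\|\mathbf z^i\|_F^2\le\frac{\epsilon_i}{2M^5}\qquad\text{for all }i<n. \tag{A.1}$$
This proves the claim for exact gradients.

For the sample-based method, let $N$ be the first index with $\epsilon_N\le\epsilon$. Take $\nu=\mathrm{poly}(M)$ from Lemma 4.5 with $\Lambda=M^2$. For $n<N$, set
$$p_n=N-n+\log(1/\delta),\qquad m_n=\lceil16\ell\nu^2M^5p_n/\epsilon_n\rceil .$$
By Lemma 4.6(b), applied to a single step, the probability that the bound in (A.1) first fails at index $n$ is at most $e^{-p_n}$. These probabilities sum to at most $\delta$. Hence $G_N\le\epsilon$ with probability at least $1-\delta$.

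Since $\epsilon_{N-1}>\epsilon$,
$$\sum_{n<N}\frac{p_n}{\epsilon_n}\le\frac1\epsilon\sum_{i\ge1}\big(i+\log(1/\delta)\big)(1-\alpha)^{i-1}=\frac{\alpha^{-2}+\alpha^{-1}\log(1/\delta)}{\epsilon}.$$
The number of trajectories, $T\sum_nm_n$, is therefore at most $\mathrm{poly}(M)\,\epsilon^{-1}\log(1/\delta)$. $\square$
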